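# The Price of Unequal Gaps in Semi-Bandit Unlearning: Positions, Categories, and Exact Replay

Claude

*Autonomous unpublished manuscript*

## Abstract

A semi-bandit learner fills $d$ positions, each from $L$ candidates, and must behave stably when one interaction is erased. Anonymous (2026) show that protecting $G$ groups per position at budget $\rho$ costs regret of order $dG/\rho$, provided the reward gaps share one scale. What happens when some positions are easier than others? We give each position its own scale and keep gaps comparable within a position. For balanced groups, we determine the minimax regret up to logarithmic factors at every horizon and budget. When gaps and budget are small, the horizon is long, and the scales span a ratio $\kappa$, the regret is of order

$$\frac d\rho\,\min\Big\{\kappa G,\;G+\min\{d,\sqrt{dL}\}\Big\}.$$

The earlier upper bound is linear in $\kappa$, so it is sharp until it meets a new term that does not depend on the categories. With freely varying scales and $d\ge L$, all category rules have the same cost up to logarithms. The lower bound combines fingerprinting with a posterior stopping rule. The matching learner needs no gap information and replays any single erasure exactly from retained feedback.

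## 1 Introduction

A home page has many slots to fill. One slot may have an obvious best item, while another has a near tie. The service would like to settle the first slot early and keep testing the second. It has also promised that erasing one user's response will barely change its public behavior. Each separate decision gives that response another chance to matter.

Anonymous (2026) price this promise when all gaps are comparable. Their learner waits until every position is decided and commits once. Its stability cost is $dG/\rho$, where $G$ counts the protected groups at each position. If the gaps differ by a ratio $\kappa$, their upper bound grows by a factor $\kappa$. For ungrouped protection they also give a second construction, which assigns each position the budget $\rho/d$ and has stability term $d^2/\rho$. They give no matching lower bound for either loss.

Can these losses be removed? Experience with Gaussian noise suggests that $d$ separate decisions should multiply the cost by $\sqrt d$. Theorem 1 shows that this guess fails in both directions. The extra cost per position is additive, and equals $D/\rho$ with

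$$D=\min\{d,\sqrt{dL}\}.$$

| Protection | One gap scale (Anonymous, 2026) | Free scales, $d\le L$ | Free scales, $d\ge L$ |
|---|---|---|---|
| Average over slates ($G=1$) | $d/\rho$ | $d^2/\rho$ | $d\sqrt{dL}/\rho$ |
| $G$ balanced groups | $dG/\rho$ | $d(G+d)/\rho$ | $d\sqrt{dL}/\rho$ |
| Every slate ($G=L$) | $dL/\rho$ | $dL/\rho$ | $d\sqrt{dL}/\rho$ |

*Table 1: Minimax regret up to logarithms, in the stability-dominated regime of Corollary 1. Free scales means $\kappa\ge D$. Gaps remain comparable within each position.*

Do categories still matter? With one scale, the choice of categories changes the cost by as much as a factor $L$. With free scales, it changes the cost by at most $1+L/d$, up to logarithms (Corollary 2).

Can erasure still be replayed? Theorem 2 attains these rates with a learner whose erased run stops exploring each position no later than the original run. Every reward needed for replay has therefore been recorded.

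## 2 Related Work

**Exact unlearning.** Ullah et al. (2021) connect exact unlearning to total-variation stability. Their two mechanisms, noise and subsampling, have counterparts in our learner. Nguyen-Tang and Arora (2026) treat tabular reinforcement learning, with an environment oracle available during reconstruction.

The closest work is Anonymous (2026), whose model we use. We borrow their mixed probes, certificate, joint gate, and completion envelope. We also adapt their contraction argument (Lemma C.1 there) and three-part prior (Lemma E.9 there). Their minimax theorem for heterogeneous gaps concerns one position with $G=1$.

**Fingerprinting.** Our lower bound uses the correlation method of Bun et al. (2014), Dwork et al. (2015), and Steinke and Ullman (2017). Total variation permits rare complete disclosures. We control them by a bound over subsets of rows, in the spirit of resilience (Steinhardt et al., 2018). The main new difficulty is that a bandit learner chooses which coordinates each row exposes.

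**Other stability constraints.** Chen et al. (2020) study semi-bandits under pure differential privacy. That constraint is stronger, so its lower bounds do not transfer. Deb and Banerjee (2026) show that a spread of gaps raises the cost of replicability, which compares runs on independent reward samples.

## 3 Setting and Guarantees

**Slates and erasure.** There are $d\ge1$ positions, $L\ge2$ candidates at each, and a known horizon $T$. A table $X$ has entries $X_{t,k,j}\in[0,1]$. In round $t$, the learner uses private coins and earlier feedback to choose a slate $A_t\in[L]^d$. It may then collect the served entries. The table $X^{(-t)}$ has a missing marker in place of row $t$. The public transcript $Z(X)$ lists the slates and any commitment decisions.

**Protected categories.** Each position's candidates are partitioned into $G$ nonempty groups. The partition is *balanced* if no group has more than $2L/G$ members. Let $V_t$ be the tuple of groups served in round $t$. For $0<\rho\le1$, a learner is *stable* if

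$$d_{\rm TV}\big(\mathcal L(Z(X)\mid V_t=v),\ \mathcal L(Z(X^{(-t)})\mid V_t=v)\big)\le\rho \tag{1}$$

for every table, round, and supported $v$. The label $V_t$ has the same law in both runs. Averaging over it shows that (1) implies the unconditional bound, called *calendar stability*.

**Exact replay.** The retained log holds the coins and all collected rewards outside row $t$. Replay is exact if this log determines $Z(X^{(-t)})$ on the same coins.

**Rewards.** For regret, the table is independent of the coins. Each entry has a fixed mean $\mu_{k,j}$ conditional on earlier rows. Each position has a unique best candidate, a smallest positive gap $\Delta_k$, and a largest gap $\bar\Delta_k$. Regret $R_T$ is the expected sum of the served gaps.

For $0<\delta\le\Gamma\le1/4$, the class $\mathcal P(\delta,\Gamma)$ requires

$$\delta\le\Delta_k\le\Gamma,\qquad \bar\Delta_k\le2\Delta_k\qquad\text{for every }k.$$

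Let $R^\star$ be the minimax regret of stable learners on this class. Throughout, $\ell=3\log(4dLT/\rho)$. The letters $c,C$ denote positive absolute constants, and $\widetilde\Theta,\widetilde O$ hide powers of $\ell$.

## 4 The Cost of Unequal Gaps

Define two waiting times:

$$N_0(\theta)=\frac L{\theta^2}+\frac G{\rho\theta},\qquad N(\theta)=\min\Big\{\underbrace{N_0(\delta)}_{\text{joint}},\ \underbrace{N_0(\theta)+\frac D{\rho\theta}}_{\text{local}},\ \underbrace{\frac L{\rho\theta^2}}_{\text{subsampled}}\Big\}.$$

**Theorem 1 (Minimax regret).** *For every balanced partition, $T\ge1$, $0<\rho\le1$, and $0<\delta\le\Gamma\le1/4$,*

$$\frac{c\,\Psi}{\ell}\le R^\star\le C\ell^2\,\Psi,\qquad \Psi=d\max_{\delta\le\theta\le\Gamma}\theta\min\{T,N(\theta)\}.$$

*The lower bound does not require replay. The upper bound is attained with exact replay and without knowledge of $\delta$ or $\Gamma$.*

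**Why these terms appear.** A position with gap $\theta$ can wait for the hardest position and share one decision with it. It can use only a secret $\rho$ fraction of the rows. Or it can decide locally from all rows.

In the local case, an exploratory row serves about $d/L$ of the winners. When $d\le L$, such hits are sparse and their effects on total variation add. When $d>L$, they combine in quadrature. Each winner appears in a $1/L$ fraction of rounds, so the cost is $L\min\{d/L,\sqrt{d/L}\}=D$. The next result shows that adaptive exploration cannot improve on these three choices.

**Proposition 1 (Lower bound from a spread of gaps).** *Let $4\delta\le\theta\le1/4$, and let the partition be balanced. Every stable learner has*

$$R_T\ge c\,d\theta\min\Big\{T,\ N_0(\delta),\ \frac D{\ell\rho\theta},\ \frac L{\ell\rho\theta^2}\Big\}$$

*on some Bernoulli instance in $\mathcal P(\delta,\theta)$ whose gaps are equal within each position.*

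**Corollary 1 (The stability term).** *In Theorem 1, put $\kappa=\Gamma/\delta$. If $\Gamma\le\sqrt{L/d}$, $\rho\le\delta G/L$, and $T\ge G/(\rho\delta)$, then*

$$R^\star=\widetilde\Theta\Big(\frac d\rho\min\{\kappa G,\ G+D\}\Big).$$

**Limits on improving the earlier bounds.** Theorem 2 of Anonymous (2026) has stability term $C_\Delta dG/\rho$. It applies when every gap is at least $\Delta$ and every slate loses at most $C_\Delta d\Delta$. Our hard instances meet these conditions with $\Delta=\delta$ and $C_\Delta=\kappa$.

In the regime of Corollary 1, Proposition 1 gives $R_T\ge c\kappa dG/\rho$ whenever $4\le\kappa\le D/(G\ell)$. Their factor $C_\Delta$ is thus sharp in this range, with no logarithmic loss. For $G=1$ and $\kappa\ge D$, the term $d^2/\rho$ in their budget-splitting bound (C.28) is unavoidable when $d\le L$. When $d>L$, it improves by $\sqrt{d/L}$ and no more, up to logarithms.

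**Corollary 2 (Free scales and arbitrary categories).** *In Theorem 1, let $\Gamma=1/4$ and $\delta\le\sqrt{L/T}$. Then*

$$R^\star=\widetilde\Theta\Big(d\min\Big\{T,\ \sqrt{LT}+\frac{G+D}\rho,\ \sqrt{LT/\rho}\Big\}\Big).$$

*Now replace $V_t$ in (1) by an arbitrary fixed function of the slate. On this class, the minimax regrets of any two such functions differ by a factor $\widetilde O(1+L/d)$.*

## 5 Exact Replay with Local Commitments

**Probes and scores.** The learner runs in phases of lengths $1,2,4,\dots$. A position is *active* until it commits, and afterwards serves its chosen candidate.

For every round and position, an independent saved coin selects a probe. With probability $1/2$, the probe is a uniform candidate and is *counted*. Otherwise it is a uniform member of a uniform group and is uncounted. Active positions serve their probes and collect counted rewards.

Let $g_{u,k}$ be the probe's group in round $u$. Group $g$ has probability $Q_{k,g}\ge1/(2G)$. Conditional on this group, each of its members is the counted probe with probability

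$$r_{k,g}=\frac1{2LQ_{k,g}}\le\lambda:=\frac GL .$$

Each round is also privately *marked* with probability $\rho/4$. The score $z_{k,j}$ sums the counted rewards of candidate $j$ in the current phase. The score $\tilde z_{k,j}$ uses only marked rounds.

The *leader* $j_k$ maximizes $z_{k,\cdot}$, with ties broken by index. Its *lead* is its margin over the runner-up. For a set $U$ of positions, define the certificate

$$\Phi^\alpha_U(z)=-\frac1\alpha\log\sum_{k\in U}\sum_{i\ne j_k}e^{\alpha(z_{k,i}-z_{k,j_k})}.$$

It is at most the smallest lead in $U$, and falls short of that lead by at most $\log(|U|L)/\alpha$.

**Calibration.** For a phase of length $n$, set $\beta(x)=2\sqrt{x\ell/L}+2\ell$ and

$$\vartheta=2\beta(n)+2,\qquad b=\frac{6(d+G\ell)}L,\qquad a=\min\Big\{1,\frac{\rho}{500\min\{b,\sqrt b\}}\Big\}.$$

A row can affect a local decision through the leader or through a close competitor. To measure both effects, give each ordered pair $(i,j)$ of distinct candidates at position $k$ probability proportional to $e^{a(z_{k,i}+z_{k,j})}$. Let $\omega_{k,i}(z)\le1/2$ be the probability that the first member is $i$.

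**Algorithm 1.** At the end of each complete phase, with active set $U$, apply the following rules and then reset the scores. Each random event has its own saved uniform variable, and occurs when that variable is below the event's probability.

1. **Joint rule.** With probability $\min\{1,\rho(\Phi^1_U(z)-\vartheta)_+/(60\lambda)\}$, all active positions commit to their leaders.
2. **Local rule.** Position $k$ *proposes* with probability $\frac34\big(\min\{1,a(\Phi^a_{\{k\}}(z)-\vartheta)_+\}\big)^2$. Candidate $(k,i)$ is *flagged* with probability $\omega_{k,i}(z)$. The load of round $u$ is
$$\Lambda_u=\sum_{k\in U}r_{k,g_{u,k}}\,\#\{i\in g_{u,k}:(k,i)\text{ is flagged}\}.$$
If every round of the phase has load at most $b$, the proposing positions commit to their leaders.
3. **Subsampled rule.** Each remaining position commits to its leader under $\tilde z$ if that lead exceeds $2\beta(\rho n)+2$.

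The load test protects rare categories that contain influential candidates at too many positions. In such a phase, it blocks the local rule with high probability.

**The missing row.** Let $z^0$ omit row $t$. A *completion* fills that row's counted rewards with values in $[0,1]$. In the affected phase, the erased run uses the supremum over completions for the joint and proposal probabilities. It uses the infimum for each flag probability. It applies the subsampled rule if some completion would. All leaders come from retained scores.

Each of these choices favors earlier commitment. The cap $3/4$ keeps local decisions random, which hides the extra commitments of the erased run.

**Theorem 2 (Local-commitment learner).** *For every partition and every table, Algorithm 1 satisfies (1) and has exact replay for each single erasure. Under the reward model of Section 3, evaluate $N$ with $\delta=\min_k\Delta_k$. Then*

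$$R_T\le C\sum_{k=1}^d\bar\Delta_k\min\{T,\ell^2N(\Delta_k)\}.$$

*The same bound holds for the expected maximum of the summed gaps over the original run and all separate single-erasure runs.*

## 6 Conclusion

Unequal gap scales add a stability cost that depends on the numbers of positions and candidates, and can exceed the cost of the categories themselves. We have determined this cost up to logarithms and attained it with exact replay. The lower bound also applies to any class containing ours. We do not claim a matching upper bound when gaps vary widely within one position.

## Proof Guide

| Result | Proof route |
|---|---|
| Theorem 2 | Replay: A.1. Stability: A.2–A.3. Regret: A.4. |
| Proposition 1 | Small gaps: B.1. Tracing: B.2. Posterior stopping: B.3. |
| Theorem 1 and corollaries | Appendix C. |

We use two Chernoff bounds for a sum $S$ of independent $[0,\lambda]$ variables with mean $\mu$:

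$$\Pr(S>(e-1)\mu+\lambda\ell)\le e^{-\ell},\qquad \Pr(S\le\mu/2)\le e^{-\mu/(8\lambda)}. \tag{2}$$

We also use Freedman's (1975) inequality. A centered martingale with increments bounded by one and total conditional variance at most $v$ exceeds $\sqrt{2v\ell}+\ell$ in absolute value with probability at most $2e^{-\ell}$.

## A The Local-Commitment Learner

### A.1 Replay

Run the original and erased executions on the same coins. We claim that the erased active set is always contained in the original one.

The sets agree until the affected phase ends. The original row is one of the completions. Hence the erased run has every joint event, proposal, and subsampled event of the original run, and has no additional flag. Its loads are no larger, so every original commitment also occurs after erasure.

In a later phase, positions active in both runs have the same probes and scores. Removing positions from $U$ increases $\Phi_U^1$ and decreases every load. It leaves the other events unchanged. Containment therefore persists.

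Every reward that the erased run needs was thus collected by the original run. Simulating it from the retained log gives exact replay.

### A.2 The influence of one reward

A completion changes at most one score per position, by at most one. If some completion allows a rule to commit a position, the corresponding lead exceeds two. All completions then have the same leader there.

**Lemma A.1.** *Suppose the missing counted probe at position $k$ is $l$, and put $\omega_l=\omega_{k,l}(z^0)$. Let $(p_s)$ and $(p'_s)$ list the original and erased probabilities of the proposal and the $L$ flags at that position. Then*

$$\sum_s|p_s-p'_s|\le17a\,\omega_l,\qquad \sum_s\big(\sqrt{p_s}-\sqrt{p'_s}\big)^2\le16a^2\omega_l .$$

*Proof.* Write $\omega_i=\omega_{k,i}(z^0)$, $y_i=e^{az^0_{k,i}}$, and $\varepsilon=e^a-1\le2a$.

*Flags.* Let $m_i$ be the probability that the random pair starts with $i$ and contains $l$. Then $\sum_im_i=2\omega_l$. A completion changes $\omega_i$ to

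$$\frac{\omega_i+\varepsilon' m_i}{1+2\varepsilon'\omega_l}\in[\,\omega_i-2\varepsilon\omega_l\omega_i,\ \omega_i+\varepsilon m_i\,]$$

for some $\varepsilon'\in[0,\varepsilon]$. These intervals have total length at most $8a\omega_l$.

The values at any two completions have ratio at most $e^a$. Since

$$(\sqrt p-\sqrt{p'})^2=|p-p'|\tanh\big(\tfrac14|\log(p/p')|\big),$$

the flags contribute at most $2a^2\omega_l$ to the second sum.

*Proposal.* Suppose some completion has a positive proposal probability; otherwise there is nothing to add. Let $j$ be the common leader and $Y=\sum_{i\ne j}y_i$. The certificate exceeds two at that completion and changes by at most one over completions. Thus $y_j>Y$.

The total pair weight is at most $y_jY+Y(y_j+Y)\le3y_jY$. Consequently $\omega_j\ge1/3$, and $\omega_i\ge y_i/(3Y)$ for $i\ne j$.

If $l=j$, the certificate varies by $1\le3\omega_l$. Otherwise it varies by $a^{-1}\log(1+\varepsilon y_l/Y)\le6\omega_l$. The proposal therefore contributes at most $9a\omega_l$ to the first sum and $27a^2\omega_l^2\le14a^2\omega_l$ to the second. ∎

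### A.3 Stability

Fix a table and a round $t$. Erasure has no effect if $t$ lies in a truncated final phase, so assume its phase is complete.

Condition on all earlier phases' coins, on the other rounds' probes and marks in this phase, and on the probe groups in round $t$. This fixes $U$, $z^0$, and $V_t$ in both runs. Let $I_k$ be the counted probe in round $t$, if there is one. Each candidate equals $I_k$ with conditional probability at most $\lambda$.

Given the probes, both runs serve the same slates throughout the phase. Their futures are then generated in the same way from their commitments. It suffices to bound the total variation between those commitments, averaged over the probes in round $t$. The three rules use independent coins, so we bound their contributions separately.

**Subsampled rule.** The outcomes agree unless round $t$ is marked. The contribution is at most $\rho/4$.

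**Joint rule.** Either every completion has joint probability zero, or all completions have the leaders of $z^0$. In the second case, let $q_{k,i}$ be the terms in $\Phi_U^1(z^0)$, normalized to sum to one.

Each exponent changes by at most one under a completion. Each normalized term therefore stays below $e^2q_{k,i}$. Differentiating in the missing rewards shows that the certificate varies by at most

$$e^2\sum_{k\in U}\sum_{i\ne j_k}q_{k,i}\big(\mathbf 1\{I_k=i\}+\mathbf 1\{I_k=j_k\}\big).$$

This has expectation at most $2e^2\lambda$. Multiplication by the slope $\rho/(60\lambda)$ gives at most $\rho/4$.

**Local rule.** Put $W=\sum_{k\in U}\omega_{k,I_k}(z^0)$, omitting uncounted probes. Its conditional mean is

$$h=\sum_{k\in U}r_{k,g_{t,k}}\sum_{i\in g_{t,k}}\omega_{k,i}(z^0).$$

Suppose first that $h\ge6b$. Erased flag probabilities are at least $\omega_{k,i}(z^0)/e$, so the erased load of round $t$ has mean at least $2b$. By (2), it exceeds $b$ except with probability $e^{-b/(4\lambda)}\le e^{-\ell}\le\rho/4$. The original load is at least as large. Outside this exception, neither run commits through the local rule.

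Now suppose $h<6b$. Given the probes, proposals and flags are independent bits with probabilities at most $3/4$. For two such bits, the squared Hellinger distance satisfies

$$(\sqrt p-\sqrt{p'})^2+(\sqrt{1-p}-\sqrt{1-p'})^2\le4(\sqrt p-\sqrt{p'})^2.$$

Total variation and squared Hellinger distance are subadditive over independent coordinates, and total variation is at most Hellinger distance. Lemma A.1 therefore bounds the total variation between the bit vectors by $\min\{17aW,8a\sqrt W\}$. By concavity, its mean is at most

$$17a\min\{h,\sqrt h\}\le102a\min\{b,\sqrt b\}\le\rho/4 .$$

The local outcome is the same function of these bits in both runs.

The three contributions sum to less than $\rho$. Averaging over the conditioning variables within $\{V_t=v\}$ proves (1).

### A.4 Regret

For the analysis, compute scores, flags, and loads over all $d$ positions in every complete phase, using the full table. Let $\mathcal E$ be the event that every load is at most $b$ and all scores satisfy

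$$\Big|z_{k,j}-\frac{n\mu_{k,j}}{2L}\Big|\le\beta(n),\qquad\Big|\tilde z_{k,j}-\frac{\rho n\mu_{k,j}}{8L}\Big|\le\beta(\rho n).$$

Freedman's inequality bounds each score failure by $2e^{-\ell}$.

For a load, fix the table and a round $u$, and let $z^{-u}$ omit that round. Given $z^{-u}$, the variables

$$r_{k,g_{u,k}}\sum_{i\in g_{u,k}}\omega_{k,i}(z^{-u}),\qquad k\in[d],$$

are independent, lie in $[0,\lambda]$, and have mean $1/(2L)$. By (2), their sum is at most $d/L+\lambda\ell=b/6$, except with probability $e^{-\ell}$.

Restoring round $u$ multiplies the sum by at most $e$. Applying (2) again, now to the flags, gives $\Lambda_u\le(e-1)eb/6+\lambda\ell\le b$ with a further exception of probability $e^{-\ell}$. A union bound yields $\Pr(\mathcal E^c)\le1/T$.

On $\mathcal E$, a suboptimal candidate leads the best one by at most $2\beta(n)+1$ under any completion. The corresponding bound for marked scores is $2\beta(\rho n)+1$. Hence no original or erased run commits wrongly. By A.1, every erased run then has at most the original run's regret.

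Also on $\mathcal E$, the joint, local, and subsampled rules commit position $k$ with probabilities $1$, $3/4$, and $1$, respectively, once

$$\begin{aligned}
n\delta/(2L)&\ge4\beta(n)+2+\log(dL)+60\lambda/\rho,\\
n\Delta_k/(2L)&\ge4\beta(n)+2+(1+\log L)/a,\\
\rho n\Delta_k/(8L)&\ge4\beta(\rho n)+3 .
\end{aligned}$$

Considering $d\le G\ell$ and $d>G\ell$ separately gives $L\min\{b,\sqrt b\}\le12(G\ell+D)$. Thus $L/a\le L+C(G\ell+D)/\rho$. At least one of the three conditions therefore holds for all $n\ge n_k:=C\ell^2N(\Delta_k)$.

The proposal coins are independent of $\mathcal E$. The first phase of length at least $n_k$ ends by round $4n_k$. On $\mathcal E$, the expected active time of position $k$ is consequently at most $\sum_{i\ge0}4^{-i}2^i\cdot4n_k=8n_k$, and also at most $T$.

Each active round costs at most $\bar\Delta_k$. The event $\mathcal E^c$ adds at most $\sum_k\bar\Delta_k$, even for the maximum over erasures. This proves Theorem 2. ∎

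## B Lower Bounds

Fix a stable learner and a balanced partition. All table entries in this appendix are independent Bernoulli variables. At position $k$, a winner $J_k$ has mean $1/2+\eta_k$, and every other candidate has mean $1/2$.

### B.1 Small gaps stay hidden

Fix a position $k$ and the parameters of all other positions. Let $P_{j,\eta}$ be the law of the first $n\le T$ slates when $(J_k,\eta_k)=(j,\eta)$. Let $P_0$ be their law when $\eta_k=0$.

**Lemma B.1.** *If $0<\eta\le1/4$ and $n\le N_0(\eta)/1600$, then $\frac1L\sum_jd_{\rm TV}(P_0,P_{j,\eta})\le1/20$.*

*Proof.* We give two bounds on this average.

First, $\mathrm{kl}(1/2,1/2+\eta)\le4\eta^2$. The chain rule, Pinsker's inequality, and concavity give the bound $\sqrt{2\eta^2n/L}$.

Second, raise the mean of candidate $j$ one row at a time, from row $n$ back to row $1$. At row $s$, couple the tables so that only entry $(s,k,j)$ can differ, which happens with probability $\eta$.

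Two such tables have the same erased table. By (1), their transcript laws conditional on any label differ by at most $2\rho$. Those laws agree if the label's group at position $k$ omits $j$. Earlier rows have not yet been raised, so the label has its $P_0$ law. Hence

$$d_{\rm TV}(P_0,P_{j,\eta})\le2\rho\eta\sum_{s\le n}P_0(\text{the group of }j\text{ is served at }(s,k)).$$

Balance bounds the average over $j$ by $4\rho\eta n/G$.

The hypothesis gives either $n\le L/(800\eta^2)$ or $n\le G/(800\rho\eta)$. The corresponding bound is at most $1/20$. ∎

Draw the winners independently and uniformly, and set every $\eta_k=\theta$. For $n$ as in the lemma, each winner is served in an expected fraction at most $1/L+1/20\le11/20$ of the first $n$ rounds. The first round alone always costs at least $d\theta/2$ on average. We recover the one-scale bound of Anonymous (2026):

$$R^\star\ge c\,d\theta\min\{T,N_0(\theta)\}\qquad(\delta\le\theta\le\Gamma). \tag{3}$$

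### B.2 Tracing with few hits

**Lemma B.2.** *Fix an instance and $n\le T$. Let $\xi_t\in\mathbb R^d$ be a function of row $t$, with independent centered coordinates, each in an interval of length one. Let $\sigma_t\in\{0,1\}^d$ be a function of the first $t$ slates with at most $H$ ones. Let $v\in[0,1]^d$ be a function of the first $n$ slates. Then*

$$\mathbb E\sum_{t\le n}\sum_kv_k\sigma_{t,k}\xi_{t,k}\le4\rho n\sqrt{H\ell}+\sqrt{2\rho ndH}+2nde^{-\ell}.$$

*Proof.* Write $Y_t=\sum_kv_k\sigma_{t,k}\xi_{t,k}$ and $\chi=\sqrt{H\ell}$. Let $[y]$ denote $y$ clipped to $[-\chi,\chi]$.

*Moderate rows.* Define $Y'_t$ using the same $\xi_t$ but the transcript of $X^{(-t)}$. That transcript is independent of $\xi_t$. Thus $\mathbb EY'_t=0$, and Hoeffding's inequality gives $\Pr(|Y'_t|>\chi)\le2e^{-2\ell}\le e^{-\ell}\le\rho$.

Since $|Y'_t|\le d$, we have $\mathbb E[\,[Y'_t]\,]\le de^{-\ell}$. Apply calendar stability to each fixed table and then average. This yields

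$$\mathbb E[\,[Y_t]\,]\le2\rho\chi+de^{-\ell},\qquad\Pr(Y_t>\chi)\le2\rho .$$

Let $\mathcal R=\{t\le n:Y_t>\chi\}$. Then $\mathbb E|\mathcal R|\le2\rho n$, and

$$\sum_tY_t\le\sum_t[Y_t]+\sum_{t\in\mathcal R}Y_t .$$

*Exceptional rows.* Fix $S\subseteq[n]$ of size $r\ge1$ and $v'\in\{0,1\}^d$. Each mask $\sigma_t$ is determined before row $t$ is drawn. Hoeffding's lemma, applied successively to the rows, gives

$$\Pr\Big(\sum_{t\in S}\sum_kv'_k\sigma_{t,k}\xi_{t,k}>\sqrt{rH(d+r\ell)}\Big)\le e^{-2d-2r\ell}.$$

There are at most $2^dn^r$ choices for each $r$. The union of these events has probability at most $\sum_{r\ge1}(ne^{-2\ell})^r\le e^{-\ell}$.

Outside that union, linearity extends the bound to every $v'\in[0,1]^d$. It then applies to the random choices $S=\mathcal R$ and $v'=v$:

$$\sum_{t\in\mathcal R}Y_t\le\sqrt{|\mathcal R|Hd}+|\mathcal R|\chi .$$

On the union, the sum is at most $nd$. Taking expectations and using Jensen's inequality finishes the proof. ∎

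### B.3 Proof of Proposition 1

Let

$$n=\Big\lfloor c_1\min\Big\{T,\ N_0(\delta),\ \frac D{\ell\rho\theta},\ \frac L{\ell\rho\theta^2}\Big\}\Big\rfloor,$$

where $c_1\le1/6400$ is a sufficiently small absolute constant. If $n=0$, the first-round bound $d\theta/2$ suffices. Otherwise, suppose that every instance in the statement has regret below $d\theta n/60$. We derive a contradiction.

**The prior.** Let $u_{\rm lo}$, $u_{\rm hi}$, and $u_{\rm all}$ be the uniform densities on $[\delta,2\delta]$, $[\theta/2,\theta]$, and $[\delta,\theta]$. Draw each $J_k$ uniformly and each $\eta_k$ from $\nu=(u_{\rm lo}+u_{\rm hi}+u_{\rm all})/3$, all independently. Write $P$ for the resulting joint law.

**Stopping at the posterior.** An adaptive learner may eventually serve many winners per round. We therefore stop each position's test as soon as the transcript begins to reveal its winner. Define

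$$\pi_{t,k}(j)=P(J_k=j\mid A_1,\dots,A_t,J_1,\dots,J_{k-1}),$$

with arbitrary values on null histories. This is a martingale in $t$ starting at $1/L$. By Doob's inequality, the event

$$E_{k,j}=\Big\{\max_{t\le n}\pi_{t,k}(j)>30/L\Big\}$$

has probability at most $1/30$.

Let $f_{k,j}=1$ on $E_{k,j}$. Off that event, let $f_{k,j}$ be the fraction of the first $n$ rounds that serve $j$ at position $k$. Put

$$f_k=f_{k,J_k},\qquad F_k(\eta)=\mathbb E[f_k\mid\eta_k=\eta].$$

The function $F_k$ is a polynomial.

**Large gaps make the test large.** The statistic $f_k$ is at least the winner's share of the first $n$ rounds. Since $\nu\ge u_{\rm hi}/3$, the prior-averaged regret is at least

$$\frac{\theta n}6\sum_k\Big(1-\int F_ku_{\rm hi}\Big).$$

Our supposition therefore gives $\sum_k\int F_ku_{\rm hi}>9d/10$.

**Small gaps keep it small.** Lemma B.1 applies to every $\eta\in[\delta,2\delta]$, because $N_0(\eta)\ge N_0(\delta)/4$. Average that lemma over the other positions' parameters, retaining $J_1,\dots,J_{k-1}$ alongside the slates. Keep the notation $P_0$ for the averaged null law.

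Let $P_{\rm lo}$ be the corresponding law with uniform $J_k$ and $\eta_k\sim u_{\rm lo}$. Then $P_{\rm lo}\le3P$ as measures, and $d_{\rm TV}(P_0,P_{\rm lo})\le1/20$. Hence $P_0(E_{k,j})\le1/10+1/20$ for every $j$. A second application of the lemma gives

$$\int F_ku_{\rm lo}\le\frac1{20}+\frac1L\sum_j\mathbb E_0f_{k,j}\le\frac1{20}+\frac3{20}+\frac1L\le\frac7{10}.$$

**Differentiating between the two ranges.** Define $B(\eta)=\int_\delta^\eta(u_{\rm lo}-u_{\rm hi})$ and $w=B/\nu$. Since $2\delta\le\theta/2$, we have $0\le B\le1$ and $B(\delta)=B(\theta)=0$. Also $0\le w\le3\theta$. Integration by parts yields

$$\frac d5<\sum_k\int BF'_k=\mathbb E\sum_kw(\eta_k)\,\partial_{\eta_k}\mathbb E[f_k\mid J,\eta].$$

Put $\mu_k=1/2+\eta_k$ and $\xi_{t,k}=X_{t,k,J_k}-\mu_k$. Differentiating the Bernoulli likelihood gives

$$\partial_{\eta_k}\mathbb E[f_k\mid J,\eta]=\frac{\sum_{t\le n}\mathbb E[f_k\xi_{t,k}\mid J,\eta]}{\mu_k(1-\mu_k)}.$$

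Define the mask

$$\sigma_{t,k}=\mathbf 1\{A_{t,k}=J_k\ \text{ and }\ \pi_{s,k}(J_k)\le30/L\text{ for all }s\le t\}.$$

Given $J$, it depends only on the first $t$ slates. If it is zero, then either the winner's reward in round $t$ is unobserved or $f_k=1$ is already settled. In both cases $f_k$ does not depend on $\xi_{t,k}$. We may therefore insert $\sigma_{t,k}$ into each expectation above.

Since $\mu_k(1-\mu_k)\ge3/16$, the quantities $v_k=w(\eta_k)f_k/(16\theta\mu_k(1-\mu_k))$ lie in $[0,1]$. We obtain

$$\frac d{80\theta}<\mathbb E\sum_{t\le n}\sum_kv_k\sigma_{t,k}\xi_{t,k}. \tag{4}$$

**Few unstopped positions are hit.** The mask is at most

$$\sigma'_{t,k}=\mathbf 1\{J_k=A_{t,k},\ \pi_{t,k}(A_{t,k})\le30/L\}.$$

Given the first $t$ slates and $J_1,\dots,J_{k-1}$, this indicator has mean at most $30/L$. The same variables determine $\sigma'_{t,1},\dots,\sigma'_{t,k-1}$. Successive conditioning gives

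$$\mathbb E\exp\Big(\sum_k\sigma'_{t,k}\Big)\le e^{60d/L}.$$

No posterior independence among the winners is needed. With $H=60d/L+\ell$, Markov's inequality shows that $\sigma_t$ has more than $H$ ones with probability at most $e^{-\ell}$.

Replace $\sigma_t$ by zero whenever that happens. This changes the right side of (4) by at most $nde^{-\ell}$. Apply Lemma B.2 conditional on $(J,\eta)$. Since $3ne^{-\ell}\le1/(160\theta)$,

$$\frac d{160\theta}<4\rho n\sqrt{H\ell}+\sqrt{2\rho ndH}. \tag{5}$$

Finally, $H\le61\ell\max\{1,d/L\}=61\ell d^2/D^2$. Our choice of $n$ satisfies

$$n\le\frac{c_1D}{\ell\rho\theta},\qquad n\le\frac{c_1\min\{d,L\}}{\ell\rho\theta^2}.$$

For $d<L$, the second inequality follows from the first. The right side of (5) is thus at most $(32c_1+\sqrt{122c_1})\,d/\theta$. This is a contradiction for small $c_1$. ∎

## C Assembly of the Regret Law

**Proof of Theorem 1.** Theorem 2 gives the upper bound, since $\bar\Delta_k\le2\Delta_k$. For the lower bound, fix $\theta\in[\delta,\Gamma]$.

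If $\theta<4\delta$, then $N(\theta)\le N_0(\delta)\le16N_0(\theta)$, and (3) suffices. Otherwise,

$$\min\{T,N(\theta)\}\le\min\{T,N_0(\theta)\}+\min\Big\{T,N_0(\delta),\frac D{\rho\theta},\frac L{\rho\theta^2}\Big\}.$$

After multiplication by $d\theta$, the first term is at most $CR^\star$ by (3). The second is at most $C\ell R^\star$ by Proposition 1. Maximize over $\theta$. ∎

**Proof of Corollary 1.** For $\theta\in[\delta,\Gamma]$, the hypotheses give

$$\frac L{\theta^2}\le\frac G{\rho\theta},\qquad \frac L\theta\ge\max\{G,D\},\qquad T\ge\frac{N_0(\delta)}2 .$$

Hence $\theta\min\{T,N(\theta)\}$ is within an absolute constant factor of $\rho^{-1}\min\{G\theta/\delta,G+D\}$. The latter is largest at $\theta=\Gamma$. ∎

**Proof of Corollary 2.** Here $N_0(\delta)\ge T$, so

$$\frac\Psi d=\max_{\delta\le\theta\le1/4}\min\Big\{\theta T,\ \frac L\theta+\frac{G+D}\rho,\ \frac L{\rho\theta}\Big\}.$$

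This is at most $\min\{T,\sqrt{LT}+(G+D)/\rho,\sqrt{LT/\rho}\}$.

The choice $\theta=\min\{1/4,\sqrt{L/T}\}$ gives at least $\min\{T/4,\sqrt{LT}\}$. The choice $\theta=\min\{1/4,\sqrt{L/(\rho T)}\}$ gives at least $\min\{T/4,\sqrt{LT/\rho},(G+D)/\rho\}$. The larger of these matches the upper bound within a constant factor.

For an arbitrary label, the conditional transcript laws are mixtures of slate-conditional laws, with the same weights in both runs. Thus stability at $G=L$ implies stability for that label, which in turn implies stability at $G=1$. Its minimax regret lies between these two endpoints. Their ratio is $\widetilde O((L+D)/(1+D))=\widetilde O(1+L/d)$. ∎
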